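# THE EXACT CONVERGENCE RATE OF LOCAL POLYNOMIAL BACKFITTING WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

Classical backfitting with local polynomial smoothers has so far been analyzed for a fixed number of covariates. This article treats $D$ covariates, $n$ observations and bandwidth $h$ with $D/(nh)\to\gamma<\infty$, so that the smoothers together may have more degrees of freedom than there are observations. The design is assumed to have regular densities, summable pairwise dependence and no concurvity, and to split into independent groups of size slightly less than $nh$. We determine the exact geometric rate at which the iterates converge or grow, uniformly in $n$. For local constant fits, the algorithm converges at every $\gamma$ if the Fourier transform $\lambda$ of the kernel satisfies $\int\lambda/(1+\lambda)^2>0$, and it is unstable at large $\gamma$ if this integral is negative. The integral is positive for every sufficiently regular symmetric unimodal kernel. For these kernels, local linear backfitting can fail only through an eigenvalue of a univariate boundary operator, and it converges when the total degrees of freedom are at most $n/3$. The asymptotic conditional variance and integrated squared error are also derived.

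*Key words and phrases.* Additive model, backfitting, local polynomial regression, high dimension, free probability.

## 1. Introduction

The additive model
$$\mathbb E(Y\mid X=x)=\alpha+m_1(x_1)+\cdots+m_D(x_D)$$
is meant for regression with many covariates. It is usually fitted by backfitting, which smooths the partial residuals against each covariate in turn. Buja, Hastie and Tibshirani (1989) proved convergence for symmetric smoothers with eigenvalues in $[0,1]$. Local polynomial smoothers are not symmetric, and with common kernels they have negative eigenvalues. Such eigenvalues are known to make other iterated smoothing methods explode [Cornillon, Hengartner and Matzner-Løber (2008)].

Opsomer and Ruppert (1997) proved convergence for $D=2$ when the design densities satisfy $\sup|f_{12}/(f_1f_2)-1|<1$. They also found that each fitted component has the variance of a univariate smoother. Opsomer (2000) extended the analysis to any fixed $D$ under a norm condition on the smoothers. Xia (2009) considered two Nadaraya–Watson smoothers under weaker conditions and conjectured convergence in general. The smooth backfitting method of Mammen, Linton and Nielsen (1999) avoids the difficulty by changing the estimator.

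All of these asymptotic results keep $D$ fixed. Each smoother uses on the order of $1/h$ degrees of freedom, so the critical size of the model is $D\asymp nh$. Recent minimax rates for nonsparse additive models concern series estimators below this size [Ferrere, Gamboa and Loubes (2026)]. Cattaneo, Jansson and Newey (2018) allow a number of series terms proportional to $n$, but study a linear coefficient. We answer two questions up to and at the critical size:

1. At what rate does classical backfitting converge, and for which kernels does it converge at every value of $\gamma=\lim D/(nh)$?
2. What replaces the univariate bias and variance when $\gamma>0$?

We assume regular densities, summable pairwise dependence, no concurvity, and independence between groups of up to nearly $nh$ covariates. Theorem 3.1 gives the exact rate in terms of a scalar equation. Theorem 3.2 shows that, boundary effects aside, stability at all $\gamma$ is governed by the sign of one integral of the kernel. That integral vanishes for the uniform kernel and is positive for all the unimodal kernels we consider. Thus Nadaraya–Watson backfitting with the Epanechnikov kernel converges at every $\gamma$, despite the negative eigenvalues. For local linear fits with a unimodal kernel we obtain an exact criterion, which we verify for total degrees of freedom up to $n/3$. Beyond that range it depends on boundary eigenvalues that we have not located.

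The proofs use the comparison of random matrices with free operators developed by Bandeira, Boedihardjo and van Handel (2023), Brailovskaya and van Handel (2024) and Bandeira, Cipolloni, Schröder and van Handel (2024). Factoring a free operator through creation operators, and testing invertibility by second moments, are ideas found in Lehner (1999, 2001). Our condition (S2) resembles the description of the spectral domain of free multiplicative Brownian motion in Driver, Hall and Kemp (2022).

Section 2 defines the estimators. Section 3 treats existence and convergence, and Section 4 treats bias and variance. The lemmas are proved in two appendices.

## 2. Definition of the estimators

We observe independent, identically distributed vectors $(X_{i1},\dots,X_{iD},Y_i)$, $i=1,\dots,n$, with $X_{ij}\in[0,1]$ and
$$Y_i=\alpha+\sum_{j=1}^D m_j(X_{ij})+\varepsilon_i,\qquad \mathbb E\,m_j(X_{1j})=0 .$$
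The errors are independent of the design $\boldsymbol X=(X_{ij})$ and have mean 0 and variance $\sigma^2$. The dimension, the design distribution and the $m_j$ may depend on $n$.

A *sweep* of backfitting updates functions $u_1,\dots,u_D$ in this order. It replaces $u_j$ by the local polynomial regression of $Y_i-\bar Y-\sum_{k\ne j}u_k(X_{ik})$ on $X_{ij}$, centered to have sample mean zero. All fits use degree $p\ge0$, kernel $K$ and bandwidth $h$. The estimator $(\hat m_1,\dots,\hat m_D)$ is the fixed point of the sweep, when this is unique. For $D=2$ it is the estimator of Opsomer and Ruppert (1997).

Local polynomials reproduce constants, so the sweep acts on functions modulo constants. We represent each class by its member with population mean zero. Let $\mathcal L_j$ and $\mathcal H_j$ be the complex Hilbert spaces of such functions with squared norms
$$\mathbb E|u(X_{1j})|^2\qquad\text{and}\qquad \mathbb E|u(X_{1j})|^2+h^2\int_0^1|u'|^2 .$$
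Put $\mathcal L=\bigoplus_j\mathcal L_j$ and $\mathcal H=\bigoplus_j\mathcal H_j$, and let $\iota:\mathcal H\to\mathcal L$ be the inclusion. The sweep is an affine map of $\mathcal H$. We write $G$ for its linear part and set
$$\Delta_n(\rho)=\sup_{t\ge0}\rho^{-t}\|G^t\| .$$
If $\Delta_n(\rho)\le C$ for some $\rho<1$, the estimator exists and is unique, and $t$ sweeps multiply the norm of any initial error by at most $C\rho^t$.

Let $\Gamma$ be the operator on $\mathcal L$ with blocks $\Gamma_{jk}u=\mathbb E\{u(X_{1k})\mid X_{1j}=\cdot\}$. Write $\Gamma=I+L+U$, where $L$ and $U=L^*$ are strictly lower and upper block triangular.

## 3. Existence and convergence

Let $f_j$ and $f_{jk}$ be the univariate and bivariate design densities, and put $q_{jk}=f_{jk}/(f_jf_k)-1$. Constants never depend on $n$, $j$ or $k$.

**ASSUMPTION 1.** $K$ is a symmetric probability density supported in $[-1,1]$, with $K(0)>0$. It is Lipschitz on $\mathbb R$, and $K'$ has bounded variation.

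**ASSUMPTION 2.** The $f_j$ are bounded away from 0 and $\infty$ on $[0,1]$ and have a common modulus of continuity $\varpi$. There are numbers $a_{jk}=a_{kj}$ with $\sum_{k\ne j}a_{jk}\le C$ such that
$$|q_{jk}|\le a_{jk},\qquad |q_{jk}(x,y)-q_{jk}(x',y)|\le a_{jk}\varpi(|x-x'|).$$
Moreover, $\Gamma\ge\delta I$ for a constant $\delta>0$.

**ASSUMPTION 3.** As $n\to\infty$, $h\to0$ and $D/(nh)\to\gamma\in[0,\infty)$. The covariates can be partitioned into independent groups of size at most $d$, where $d(\log n)^k/(nh)\to0$ for every $k$.

Assumption 1 covers the Epanechnikov, triangular, biweight and tricube kernels. The bound $\Gamma\ge\delta I$ excludes concurvity. The groups need not be known or consecutive. If $d=D$ is allowed in Assumption 3, no independence is required.

Let $K_{(p)}$ be the interior equivalent kernel [Ruppert and Wand (1994)], which equals $K$ for $p\le1$. Write $R(K)=\int K^2$, and put
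$$\lambda(\omega)=\int K_{(p)}(u)e^{i\omega u}\,du,\qquad d\nu=d\omega/2\pi .$$
The function $\lambda$ is real, analytic and $O(\omega^{-2})$, and $\lambda(0)=1$. On the open set $\mathcal O=\{b\in\mathbb C: b\lambda(\omega)\neq1\text{ for all }\omega\}$, define
$$F(b)=\int\frac{\lambda\,d\nu}{1-b\lambda},\qquad V(b)=\int\frac{\lambda^2\,d\nu}{|1-b\lambda|^2},\qquad J(b)=\int\frac{\lambda\,d\nu}{|1-b\lambda|^2}.$$
Then $F=J-\bar bV$ and $F(0)=K_{(p)}(0)>0$.

Let $S_+$ be the local polynomial smoother on $L^2(0,\infty)$ with bandwidth 1 and Lebesgue measure as design. It is a Hilbert–Schmidt perturbation of the Wiener–Hopf operator with symbol $\lambda$. Its spectrum therefore consists of the closure of the range of $\lambda$, together with eigenvalues that can accumulate only on that interval.

For $\zeta\in\mathbb C$ and $b\in\mathcal O$, put
$$c=\gamma(1-\zeta)F(b),\qquad w=\zeta e^{-c},\qquad \kappa=\gamma|1-b|^2V(b)\int_0^1|w|^{2u}\,du .$$
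The scalar equation that governs the algorithm is
$$b=\gamma\zeta(1-b)F(b)\int_0^1e^{-cu}\,du. \tag{1}$$
Multiplying it by $1-\zeta$ gives
$$\zeta=b+(1-b)w. \tag{2}$$
We call a solution $(\zeta,b)$ of (1) *stable* if

- (S1) $I-bS_+$ is invertible,
- (S2) $\kappa<1$,
- (S3) $\limsup_n\|(I+L+wU)^{-1}\|<\infty$.

Near $\zeta=0$, equation (1) has a unique analytic solution $b(\zeta)$. It satisfies $b(0)=0$ and is stable. Let $s_*\in(0,\infty]$ be the radius of the largest open disc about 0 to which it extends as an analytic, stable solution, and put $\rho_*=1/s_*$.

**THEOREM 3.1.** *Suppose that Assumptions 1–3 hold.*

(a) *If $\rho>\rho_*$, there is a constant $C$ such that $\mathrm P\{\Delta_n(\rho)\le C\}\to1$.*

(b) *If $0<\rho<\rho_*$, then $\Delta_n(\rho)\to\infty$ in probability along a subsequence.*

**THEOREM 3.2.** *Suppose that Assumptions 1–3 hold and that $-1<\lambda\le1$, which is automatic for $p\le1$. Consider*
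$$J(-1)=\int\frac{\lambda}{(1+\lambda)^2}\,d\nu .$$

(a) *If $J(-1)>0$, then for every $\gamma$ the solution $b(\zeta)$ is analytic near the closed unit disc and satisfies* (S2) *and* (S3) *on it. We have $\rho_*<1$ if and only if no value $1/b(\zeta)$ with $|\zeta|\le1$ is an eigenvalue of $S_+$. In particular, $\rho_*<1$ for every $\gamma$ if the spectrum of $S_+$ lies in $[-1,1]$.*

(b) *If $J(-1)<0$, there are $\rho>1$ and $\gamma_0$, depending only on $K$ and $p$, such that $\Delta_n(\rho)\to\infty$ in probability whenever $\gamma>\gamma_0$.*

We call $K$ *unimodal* if it is nonincreasing on $[0,\infty)$.

**COROLLARY 3.1.** *Suppose that Assumptions 1–3 hold. If $K$ is unimodal and $p\le1$, then $J(-1)>0$. Furthermore, $\rho_*<1$ in each of the following cases:*

(i) *$\gamma=0$, with any $K$ and $p$;*

(ii) *$p=0$ and $K$ is unimodal, with any $\gamma$;*

(iii) *$p=1$, $K$ is unimodal and $\gamma K(0)\le1/3$.*

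*In these cases, with probability tending to one, the estimators exist uniquely and backfitting converges to them at a geometric rate independent of $n$ and $D$.*

**REMARK 3.1.** When $\gamma=0$, we have $b=0$ and $w=\zeta$. For a fixed design distribution, $\rho_*$ is then the spectral radius of $(I+L)^{-1}U$. For $D=2$ this is the squared maximal correlation, and the restriction $\sup|q_{12}|<1$ plays no role. When $\gamma>0$, the sum of the traces of the smoothers is asymptotic to $\gamma K_{(p)}(0)\,n$. Case (ii) allows this to be any multiple of $n$.

**REMARK 3.2.** Since $x/(1+x)^2\le x-3x^2/4$ on $(-1,1]$, Theorem 3.2(b) applies when $p\le1$ and $K(0)<3R(K)/4$. Some condition on the shape of the kernel is therefore necessary. The conclusion there concerns the growth of $\|G^t\|$ uniformly in $n$. We do not claim that $G$ has an eigenvalue outside the unit disc.

**REMARK 3.3.** For $p\ge1$, the remaining condition in Theorem 3.2(a) involves neither $n$, $D$ nor the design distribution. We do not know whether it holds at all $\gamma$ for the standard kernels. Related boundary perturbations of trend filters are studied by Luati and Proietti (2010).

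The proofs rest on four lemmas. The first three are proved in Appendix A and the fourth in Appendix B. For operators, $O(1)$ and $o(1)$ refer to the operator norm.

Let $\Pi$ be the projection of $\mathbb C^n$ onto the space $\mathcal N$ of vectors with sum zero. Define $E_j:\mathcal H_j\to\mathcal N$ by
$$E_ju=(n-1)^{-1/2}\,\Pi\,(u(X_{ij}))_{i\le n},$$
and let $E=[E_1,\dots,E_D]$. Then $\Sigma:=\mathbb E\,E^*E=\iota^*\Gamma\iota$. Let $\varphi_j(x)\in\mathcal H_j$ represent evaluation at $x$. Sobolev's inequality gives $\|\varphi_j(x)\|^2\le C/h$, and hence $\operatorname{tr}\Sigma_{jj}\le C/h$.

**LEMMA 3.1.** *There are block diagonal operators $\hat A$ and $A$ on $\mathcal H$, with $A$ deterministic, $A=O(1)$ and $\hat A-A=o_p(1)$, that have the following property. With probability tending to one, for all $j$ and $y$, the local polynomial fit of a vector $y$ on covariate $j$ equals $(n-1)^{-1/2}\hat A_jE_j^*\Pi y$ modulo constants. The blocks $S_j$ of $S=\iota A\iota^*$ are the population local polynomial smoothers for the densities $f_j$.*

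For a $D\times D$ matrix $y$, let $|y|_\infty=\max|y_{jk}|$, and let $y\circ Z$ have blocks $y_{jk}Z_{jk}$. Let $B=B(\zeta)$ be the matrix with entries 1 below the diagonal, 0 on it and $\zeta$ above it. Put
$$P(\zeta)=I+A(B\circ E^*E),$$
and define $\hat P(\zeta)$ in the same way with $\hat A$. By Lemma 3.1,
$$\hat P(\zeta)=\hat P(0)(I-\zeta G). \tag{3}$$

To a solution $(\zeta,b)$ of (1) we attach the matrix $g$ with $g_{jj}=-b$ and
$$g_{jk}=(1-b)e^{-c(j-k)/D}\quad(j>k),\qquad g_{jk}=(1-b)we^{-c(j-k)/D}\quad(j<k).$$
For an operator $Z$ on $\mathcal H$, let $\Phi[Z]$ be the $D\times D$ matrix with entries $\operatorname{tr}(Z_{jk}\Sigma_{kj})/(n-1)$.

**LEMMA 3.2.** *The norms $\|(I+L+wU)^{-1}\|$ are bounded uniformly in $n$ and $|w|\le1$. For a stable pair $(\zeta,b)$, the following also hold.*

(i) *$\|(I-bS_+)^{-1}\|\le\limsup_n\|(I-bS)^{-1}\|<\infty$.*

(ii) *With $\mathcal D=\operatorname{diag}(e^{-cj/D})$,*
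$$I+S(g\circ\Gamma)=\mathcal D(I-bS)(I+L+wU)\mathcal D^{-1}+o(1).$$

(iii) *The operator $M=\{I+A(g\circ\Sigma)\}^{-1}$ exists for large $n$ and is $O(1)$. For $Z=MA$ or $Z=(MA)^*$, uniformly in $|y|_\infty\le1$,*
$$nh\,\Phi[MA]=F(b)I+o(1),\qquad nh\,\Phi[Z^*(y\circ\Sigma)Z]=V(b)\operatorname{diag}(y_{jj})+o(1).$$

We next define a deterministic model of $E$. Expand $E=\sum_\alpha\xi_\alpha E^\alpha$, with deterministic $E^\alpha$ and uncorrelated real $\xi_\alpha$ of mean 0 and variance 1. Let $l_\alpha$ be the creation operators on the full Fock space with vacuum $\Omega$. They raise the tensor degree by one and satisfy $l_\alpha^*l_\beta=\delta_{\alpha\beta}I$ and $l_\alpha^*\Omega=0$. The *free model* of an expression in $E$, marked by a superscript $\mathrm f$, is obtained by replacing each $\xi_\alpha$ by $l_\alpha+l_\alpha^*$. Tensor factors equal to the identity are usually omitted.

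Let $\boldsymbol\ell$ and $\boldsymbol r$ be block diagonal, with blocks $\sum_\alpha E_j^\alpha\otimes l_\alpha$ and $\sum_\alpha(E_j^\alpha)^*\otimes l_\alpha$. Then
$$E^{\mathrm f}=\mathbf 1^T(\boldsymbol\ell+\boldsymbol r^*),\qquad P^{\mathrm f}(\zeta)=I+A(\boldsymbol\ell^*+\boldsymbol r)B(\boldsymbol\ell+\boldsymbol r^*).$$
Computing the second moments of $E$ gives
$$\boldsymbol\ell^*y\boldsymbol\ell=y\circ\Sigma,\qquad \boldsymbol r^*Z\boldsymbol r=\Phi[Z]. \tag{4}$$
Assumption 2 and the Schur test give $\|y\circ\Sigma\|\le C|y|_\infty$. It follows that $\|y\boldsymbol\ell\|\le CD^{1/2}|y|_\infty$. Also $\|\boldsymbol r\|^2\le C/(nh)\le C'/D$. Hence
$$\|\boldsymbol\ell^*y\boldsymbol\ell\|+\|\boldsymbol ry\boldsymbol\ell\|+\|\boldsymbol\ell^*y\boldsymbol r^*\|+\|\boldsymbol ry\boldsymbol r^*\|\le C|y|_\infty. \tag{5}$$

**LEMMA 3.3.** *Let $(\zeta,b)$ be stable, and put $T_1=MA\boldsymbol rg\boldsymbol\ell$ and $T_2=(MA)^*\boldsymbol rg^*\boldsymbol\ell$. For large $n$, the norms $\|T_1^k\|$ and $\|T_2^k\|$ decay geometrically in $k$, uniformly in $n$. Also, $P^{\mathrm f}(\zeta)$ is invertible and*
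$$P^{\mathrm f}(\zeta)^{-1}=(I+T_1)^{-1}(M-MA\boldsymbol rg\boldsymbol r^*M)(I+A\boldsymbol\ell^*g\boldsymbol r^*M)^{-1}+o(1), \tag{6}$$
*where all three factors are $O(1)$. If $\zeta\ne0$ and $u\in\mathcal H_1$ is a linear function of norm one, then for each $k$*
$$\liminf_n\|T_1^k(u\otimes\Omega)\|^2\ge\tfrac12\min(|\zeta|^2,|\zeta|^{-2})\,\kappa^k. \tag{7}$$

**LEMMA 3.4.** *Let $\zeta$ and the operators $Z_1,Z_2$ be deterministic and bounded, possibly depending on $n$. On an event whose probability tends to one, the following hold.*

(i) *$\|E\|$ and $\|B\circ E^*E\|$ are bounded by a constant.*

(ii) *If one of $P=P(\zeta)$ and $P^{\mathrm f}$ has an inverse of norm at most $\log n$, then both are invertible. In that case $\|Z_1P^{-1}Z_2\|$ and $\|Z_1P^{-1}AE^*\|$ are within $2/\log n$ of the norms of their free models.*

**PROOF OF THEOREM 3.1.** (a) Fix $\zeta$ with $|\zeta|\le1/\rho$. Lemmas 3.1, 3.3 and 3.4 bound $\|\hat P(\zeta)^{-1}\|$ by a constant with probability tending to one. By Lemma 3.4(i), $\hat P$ is Lipschitz in $\zeta$ with a bounded constant. A finite covering therefore makes the bound uniform on the closed disc. By (3), $(I-\zeta G)^{-1}=\hat P(\zeta)^{-1}\hat P(0)$ is analytic and bounded there. Cauchy's estimate gives $\|G^t\|\le C\rho^t$.

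(b) Fix $s\in(s_*,1/\rho)$, and give a nonexistent inverse the norm $\infty$. We claim that
$$\limsup_n\ \sup_{|\zeta|\le s}\|P^{\mathrm f}(\zeta)^{-1}\|=\infty. \tag{8}$$
Suppose instead that the supremum is at most $C_0$ for all large $n$. The compression $M_n(\zeta)$ of $P^{\mathrm f}(\zeta)^{-1}$ to $\mathcal H\otimes\Omega$ is analytic and bounded by $C_0$ on $|\zeta|<s$. By (6), $M_n(\zeta)=M+o(1)$ for each $|\zeta|<s_*$.

The functions $h\operatorname{tr}\{(M_n(\zeta)A)_{11}\Sigma_{11}\}$ are uniformly bounded. On $|\zeta|<s_*$ they converge to $F(b(\zeta))$, by Lemma 3.2(iii). Vitali's theorem extends $F(b(\zeta))$ analytically to $|\zeta|<s$. This also extends $c$, $w$ and, through (1), $b/(1-b)$.

Near the circle $|\zeta|=s_*$, $|w|$ is bounded below. Fatou's lemma shows that $|1-b|^2V(b)\to\infty$ as $b\to\infty$. Thus $\kappa<1$ keeps $b$ bounded on $|\zeta|<s_*$ when $\gamma>0$, while $b=0$ when $\gamma=0$. So $b$ extends analytically across the circle, and $|g|_\infty$ is bounded on $|\zeta|<s_*$.

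For these $\zeta$ we have $\limsup\|M\|\le C_0$. Apply the identity
$$(I+Z_1Z_2)^{-1}=I-Z_1(I+Z_2Z_1)^{-1}Z_2 \tag{9}$$
with $Z_1=\iota$ and $Z_2=A\iota^*(g\circ\Gamma)$. It bounds the inverse of $I+S(g\circ\Gamma)$. Lemma 3.2(i) and (ii) then bound $\|(I-bS_+)^{-1}\|$ and $\limsup\|(I+L+wU)^{-1}\|$, uniformly in $|\zeta|<s_*$.

Next apply (6) to $M^{-1}u\otimes\Omega$, with $u$ as in (7). The result is $\sum_k(-T_1)^k(u\otimes\Omega)+o(1)$, and the summands are orthogonal. By (7), $\sum_k\kappa^k$ is bounded on $s_*/2\le|\zeta|<s_*$. Consequently (1) and (S1)–(S3) persist on a larger disc. This contradicts the definition of $s_*$ and proves (8).

Choose a subsequence and points $|\zeta_n|\le s$ with $\|P^{\mathrm f}(\zeta_n)^{-1}\|\to\infty$. Lemmas 3.1 and 3.4 give $\|\hat P(\zeta_n)^{-1}\|\to\infty$ in probability. By (3),
$$\|\hat P(\zeta_n)^{-1}\|\le\frac{\Delta_n(\rho)}{1-\rho s}\,\|\hat P(0)^{-1}\| .$$
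The last norm is $O_p(1)$ because $(0,0)$ is stable. □

**PROOF OF THEOREM 3.2.** Write $I_w=\int_0^1|w|^{2u}du$ and $\lambda_b=(1-b)\lambda/(1-b\lambda)$, so that $\kappa=\gamma I_w\int|\lambda_b|^2d\nu$.

*Step 1: three relations.* By (2),
$$(1-|w|^2)|1-b|^2=1-|\zeta|^2-2\operatorname{Re}\{(1-\zeta)\bar b\}.$$
When $|\zeta|=1$, we also have $2I_w\operatorname{Re}c=1-|w|^2$. Substituting $c=\gamma(1-\zeta)(J-\bar bV)$ yields
$$(1-|w|^2)(1-\kappa)=\gamma|1-\zeta|^2I_wJ(b)\qquad(|\zeta|=1). \tag{10}$$
When $|\zeta|\le1$, we have $|\zeta e^{-cu}|\le|w|^u$, and $\int_0^1|w|^udu=2I_w/(1+|w|)$. Hence (1) implies
$$|b|\le\gamma|(1-b)F(b)|\int_0^1|w|^u\,du,\qquad |b|\,|1-b|\,V(b)\le2\kappa|F(b)|. \tag{11}$$
Finally, suppose $|1-b|\le2$, and write $1-b\lambda=(1-\lambda)+(1-b)\lambda$. Its modulus is at most $1+\lambda$ where $\lambda\ge0$, and at least $1+\lambda$ where $\lambda<0$. Therefore
$$J(b)\ge J(-1)\qquad(b\in\mathcal O,\ |1-b|\le2). \tag{12}$$

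*Step 2: the point $\zeta=1$.* For $\gamma>0$, equation (1) reads
$$\frac1\gamma=\frac{(1-b)F(b)}b=\frac{F(0)}b-\int\frac{\lambda(1-\lambda)}{1-b\lambda}\,d\nu. \tag{13}$$
The imaginary part of the right side is $-\operatorname{Im}b$ times the positive number
$$\frac{F(0)}{|b|^2}+\int\frac{\lambda^2(1-\lambda)}{|1-b\lambda|^2}\,d\nu .$$
So every solution is real, and it is less than 1 because $[1,\infty)$ is disjoint from $\mathcal O$. The equation can also be written $b\{1+\gamma(1-b)V\}=\gamma(1-b)J$. Thus a solution with $J(b)\ge0$ lies in $(0,1)$.

On $(0,1)$, the right side of (13) has a negative derivative and decreases from $\infty$ to 0. That derivative equals $\{b(1-b)V-F\}/b^2$. Hence there is exactly one root in $(0,1)$, and at this root $\kappa=b(1-b)V/F<1$. This step used only $\lambda\le1$.

*Step 3: compactness.* Assume $J(-1)>0$ and fix $\bar\gamma<\infty$. Let $\mathcal Z$ be the set of solutions $(\gamma,\zeta,b)$ of (1) with
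$$0\le\gamma\le\bar\gamma,\quad|\zeta|\le1,\quad|w|\le1,\quad\kappa\le1,\quad J(b)\ge0 .$$
To show that $\mathcal Z$ is compact, we must rule out sequences in $\mathcal Z$ with $b\to b_0\in\partial\mathcal O\cup\{\infty\}$.

Suppose first that $b_0\ne1$, and put $y=|b|V(b)^{1/2}$. Then $y\to\infty$ by Fatou's lemma. For finite $b_0$, this uses the fact that $\lambda$ is Lipschitz and takes the value $1/b_0$. By the Cauchy–Schwarz inequality, $|F(b)|\le F(0)+R(K_{(p)})^{1/2}y$. The second part of (11) now gives $y^2|1-b|/|b|\le C(1+y)$, a contradiction.

Suppose next that $b_0=1$. In the first part of (11), split $(1-b)F=\int\lambda_b\,d\nu$ according to whether $\lambda>1-\eta$. The Cauchy–Schwarz inequality gives
$$|b|\le\big(\gamma\kappa\,\nu\{\lambda>1-\eta\}\big)^{1/2}+C_\eta|1-b|$$
for $b$ near 1. For small $\eta$ this is again a contradiction.

Moreover, $J>0$ on $\mathcal Z$. Indeed, $J(b)=0$ would give $b\ne0$ and $|F|=|b|V$. Then (11) would give $|1-b|\le2$, contradicting (12). By (10) and Step 2, $\kappa<1$ on the part of $\mathcal Z$ where $|\zeta|=1$. By compactness, $\kappa\le1-\epsilon$ there for some $\epsilon>0$.

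*Step 4: continuation in $\gamma$.* Call $\gamma$ *good* if (1) has a solution that is analytic near the closed unit disc and satisfies $\kappa<1$ and $J(b)>0$ on it. The value 0 is good.

For a good $\gamma\le\bar\gamma$, (10) and the maximum principle give $|w|\le1$ on the disc. The graph of the solution therefore lies in $\mathcal Z$. The function $\kappa=\gamma\iint|\lambda_b|^2|w|^{2u}\,d\nu\,du$ is subharmonic in $\zeta$, so $\kappa\le1-\epsilon$ throughout the disc.

Write (1) as $b/(1-b)-\zeta\int_0^{\gamma F(b)}e^{-(1-\zeta)t}dt=0$. The derivative of the left side in $b$ is
$$(1-b)^{-2}\Big\{1-\gamma w\int\lambda_b^2\,d\nu\Big\}.$$
Since $|w|\le I_w$, the term in braces has modulus at least $1-\kappa$. The implicit function theorem thus applies uniformly on the compact set $\mathcal Z\cap\{\kappa\le1-\epsilon\}$. Every good $\gamma\le\bar\gamma$ can be increased by a fixed amount through good values. Hence all $\gamma$ are good.

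Condition (S3) follows from $|w|\le1$ and Lemma 3.2. Since $b\in\mathcal O$, condition (S1) fails only when $1/b$ is an eigenvalue of $S_+$. Stability is an open condition, and the equivalence in (a) follows.

*Step 5: the real axis.* For the last assertion of (a), we show that $b(\zeta)$ avoids $(-\infty,-1]$. It already avoids $[1,\infty)$. By the argument principle it suffices to consider $|\zeta|=1$. By symmetry and Step 2 we may take $\zeta=e^{i\theta}$ with $0<\theta\le\pi$.

Suppose $b\le-1$. Then $a=\gamma F(b)=\gamma(J+|b|V)$ is positive, and
$$e^{-a(1-\cos\theta)}e^{i(\theta+a\sin\theta)}=w=\frac{\zeta+|b|}{1+|b|}.$$
For $\theta=\pi$, the left side is negative and the right side is not. For $\theta<\pi$, the right side has argument in $[0,\theta/2]$ and modulus at least $\cos(\theta/2)$. Thus
$$a\sin\theta=\cot(\theta/2)\log(1/|w|)\le\cot(\theta/2)\{\sec(\theta/2)-1\}=\tan(\theta/4)<1 .$$
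The left side then has argument in $(\theta,2\pi)$, a contradiction.

*Step 6: part* (b). On $(-1,0]$ the function $F$ is increasing, and $J=F+bV$. There is a $\zeta_0\in(-1,0)$ with $F(\zeta_0)>0>J(\zeta_0)$. If $F>0$ on $(-1,0)$, take $\zeta_0$ near $-1$. Otherwise take it just to the right of the zero of $F$.

Suppose $s_*>|\zeta_0|$ along a sequence $\gamma\to\infty$. The solution is real on $[\zeta_0,0)$. Wherever $F(b(\zeta))>0$ on this interval, we have $w\in(\zeta,0)$. Then $b\in(\zeta,0)$ by (2), and so $F(b(\zeta))\ge F(\zeta_0)$. By continuity from $\zeta=0$, this bound holds on the whole interval.

At $\zeta_0$, therefore, $c\to\infty$, $w\to0$ and $b\to\zeta_0$. It follows that
$$\kappa=\frac{\gamma(1-b)^2V(b)(1-w^2)}{2c-\log\zeta_0^2}\longrightarrow\frac{(1+|\zeta_0|)V(\zeta_0)}{2\{J(\zeta_0)+|\zeta_0|V(\zeta_0)\}}>1,$$
contrary to (S2). Thus $\rho_*\ge1/|\zeta_0|$ for all large $\gamma$, whatever the design. Take $1<\rho<1/|\zeta_0|$ and apply Theorem 3.1(b) to every subsequence. □

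**PROOF OF COROLLARY 3.1.** Put $\psi(x)=x-x/(1+x)^2$. On $(-1,1]$ this function is nonnegative, and $\psi''(x)=(4-2x)/(1+x)^4>0$. For $x=\sin\omega/\omega$,
$$\frac{x}{(1+x)^2}=\frac{\omega\sin\omega}{(\omega+\sin\omega)^2}=\frac{d}{d\omega}\,\frac{1-\cos\omega}{\omega+\sin\omega},$$
and the improper integral of this over $(0,\infty)$ is zero. Hence $\int\psi\{\sin(t\omega)/(t\omega)\}\,d\nu=1/(2t)$.

By Khinchin's representation, a unimodal $K$ is the mixture of the uniform densities on $[-t,t]$ with mixing law $\mu(dt)=-2tK'(t)\,dt$. This law is nondegenerate. For $p\le1$, Jensen's inequality gives
$$\int\psi(\lambda)\,d\nu<\int\frac{\mu(dt)}{2t}=K(0),$$
so $J(-1)=K(0)-\int\psi(\lambda)\,d\nu>0$.

In case (i), $b=\kappa=0$ and $w=\zeta$, and Lemma 3.2 applies. In case (ii), $S_+$ is a Markov operator that is reversible for the weight $\int_0^\infty K(y-x)\,dy\in[1/2,1]$. Its spectrum lies in $[-1,1]$, and Theorem 3.2(a) applies.

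In case (iii), $S_+u(x)$ is the intercept in the least squares regression of $u(x+\xi)$ on a random variable $\xi$ that is unimodal about 0. Khinchin's representation gives $(\mathbb E\xi)^2\le\frac34\mathbb E\xi^2$. Hence
$$|S_+u(x)|\le(\mathbb E\xi^2/\operatorname{Var}\xi)^{1/2}\|u\|_\infty\le2\|u\|_\infty .$$
Eigenfunctions with nonzero eigenvalue are bounded, so all eigenvalues have modulus at most 2. It remains to show that $|b(\zeta)|<1/2$ on the closed disc.

If not, $|b|=1/2$ at some point of the disc. The mixture representation gives $\lambda\ge-1/\pi$, so $|1-\lambda|<2|1-b\lambda|$ at that point. Also $R(K)\le K(0)$. Therefore
$$|(1-b)F(b)|=\Big|K(0)-b\{K(0)-R(K)\}-b^2\int\frac{\lambda^2(1-\lambda)}{1-b\lambda}\,d\nu\Big|<\tfrac32K(0).$$
By (11), $1/2<3\gamma K(0)/2$, contrary to the hypothesis. □

## 4. Conditional mean-squared error properties

The estimator itself depends only on the point $\zeta=1$, and so it can be analyzed under weaker conditions than the algorithm. In this section we suppose that $\lambda\le1$. By Step 2 above, the equation
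$$b=\gamma(1-b)F(b)$$
has a unique root $b\in[0,1)$, which increases from 0 to 1 with $\gamma$. Let $K_b$ be the kernel with Fourier transform $(1-b)\lambda/(1-b\lambda)$. For $p\le1$ it is the mixture $(1-b)\sum_{k\ge1}b^{k-1}K^{*k}$ of the convolution powers of $K$. By Plancherel's theorem and Step 2,
$$\kappa=\gamma R(K_b)<1 .$$

**ASSUMPTION 4.** The $m_j$ have $p+1$ derivatives. The functions $m_j$ and $m_j^{(p+1)}$ are uniformly bounded, and the latter have a common modulus of continuity.

Let $\beta\in\mathcal L$ have components
$$\beta_j=\frac{\int u^{p+1}K_{(p)}(u)\,du}{(p+1)!}\Big\{m_j^{(p+1)}-\mathbb E\,m_j^{(p+1)}(X_{1j})\Big\}.$$

**THEOREM 4.1.** *Suppose that Assumptions 1–4 hold, that $\lambda\le1$ and that $I-bS_+$ is invertible. With probability tending to one, the estimators exist and are unique. For each $x\in(0,1)$ and each sequence of indices $j$,*
$$\operatorname{Var}(\hat m_j(x)\mid\boldsymbol X)=\frac{\sigma^2}{1-\kappa}\,\frac{R(K_b)}{nhf_j(x)}+o_p\Big(\frac1{nh}\Big).$$
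*Moreover,*
$$\begin{aligned}\sum_{j=1}^D\int\mathbb E\big[\{\hat m_j(x)-m_j(x)\}^2\mid\boldsymbol X\big]f_j(x)\,dx
&=\frac{h^{2p+2}}{(1-b)^2}\Big\{\|\Gamma^{-1}\beta\|^2+\frac{\kappa}{1-\kappa}\langle\beta,\Gamma^{-1}\beta\rangle\Big\}\\
&\quad+\frac{\sigma^2}{1-\kappa}\,\frac{DR(K_b)}{nh}+o_p\Big(Dh^{2p+2}+\frac D{nh}\Big).\end{aligned}$$

**REMARK 4.1.** The invertibility condition holds when $\gamma=0$ and when $p=0$. In general, the eigenvalues of $S_+$ in $(1,\infty)$ can accumulate only at 1. The condition therefore excludes at most finitely many $\gamma$ in each bounded interval. In particular, the local linear estimator exists at all other values of $\gamma$.

**REMARK 4.2.** For $\gamma=0$ we recover the univariate variance. The vector $\Gamma^{-1}\beta$ is then the $D$-variate population form of the bias in Opsomer and Ruppert (1997). For $\gamma>0$, the other components have three effects. They change the equivalent kernel to $K_b$, they multiply the noise variance by $1/(1-\kappa)$, and their own biases act as additional noise. Similar inflation factors occur in high-dimensional ridge regression [Dobriban and Wager (2018)]. For even $p$ we have $\beta=0$, and the theorem gives only an order bound for the bias.

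**PROOF OF THEOREM 4.1.** The pair $(1,b)$ is stable, with $c=0$ and $w=1$. The matrix $g$ has entries $-b$ on the diagonal and $1-b$ elsewhere. By Lemmas 3.1, 3.3 and 3.4, $\hat P=\hat P(1)$ has a bounded inverse with probability tending to one. Modulo constants, the unique fixed point is
$$(n-1)^{-1/2}\hat P^{-1}\hat AE^*\Pi\boldsymbol Y. \tag{14}$$

We begin with a calculation in the free model. Let $z\in\mathcal H$ be deterministic and bounded, and regard $z\otimes I$ as a map defined on the Fock space. By (4),
$$D^{1/2}\|\boldsymbol r^*(z\otimes I)\|=(D\|\Phi[zz^*]\|)^{1/2}=O(h^{1/2}). \tag{15}$$
Let $T$ be $T_1$ or $T_2$. By (4), $Z\mapsto T^*ZT$ maps operators on $\mathcal H$ to operators on $\mathcal H$. By Lemma 3.2(iii), it sends both $\Sigma$ and $\iota^*\iota$ to $\kappa\Sigma+o(1)$. Expand $\psi=(I+T)^{-1}(z\otimes I)$ as a geometric series. In $\psi^*Z\psi$, the terms with unequal powers of $T$ and $T^*$ are $o(1)$ by (15). Hence
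$$\psi^*Z\psi=\Big\{\langle z,Zz\rangle+\frac\kappa{1-\kappa}\langle z,\Sigma z\rangle\Big\}I+o(1),\qquad Z\in\{\Sigma,\iota^*\iota\}. \tag{16}$$

*Variance.* Let $\bar\varphi_j=n^{-1}\sum_i\varphi_j(X_{ij})$. Since $\mathbb E\|\bar\varphi_j\|^4\le C(nh)^{-2}$, we have $\max_j\|\bar\varphi_j\|=o_p(1)$. Put $u=h^{1/2}\varphi_j(x)$. By (14),
$$nh\operatorname{Var}(\hat m_j(x)\mid\boldsymbol X)=\sigma^2\|EA^*(P^{-1})^*u\|^2+o_p(1).$$
Lemma 3.4 lets us pass to the free model. By (6) and (15),
$$A^*\{(P^{\mathrm f})^{-1}\}^*(u\otimes I)=\psi+o(1),\qquad\psi=(I+T_2)^{-1}(z\otimes I),\quad z=(MA)^*u .$$
Now $\psi=z\otimes I-T_2\psi$, and every entry of $\mathbf 1^T\Phi[(MA)^*]g^*$ equals $\gamma(1-b)F(b)+o(1)=b+o(1)$. Thus $\mathbf 1^T\boldsymbol r^*\psi=-b\mathbf 1^T\boldsymbol\ell\psi+o(1)$. By (4) and (16),
$$\|E^{\mathrm f}\psi\|^2=\frac{(1-b)^2}{1-\kappa}\langle z,\Sigma z\rangle+o(1). \tag{17}$$

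Since $MA\iota^*=A\iota^*\{I+(g\circ\Gamma)S\}^{-1}$, the vector $\iota z$ solves
$$\{I+S^*(g\circ\Gamma)\}\,\iota z=\iota A^*u .$$
The operator on the left has a bounded inverse. The right side lies in block $j$, where it equals $h^{-1/2}K_{(p)}((\cdot-x)/h)/f_j(x)+o(1)$. Let $y$ be the vector in block $j$ obtained by centering
$$h^{-1/2}K_b((\cdot-x)/h)\big/\{(1-b)f_j(x)\}.$$
Its $L^1$ norm tends to zero, so $(\Gamma-I)y=o(1)$. Because $K_b-bK_{(p)}*K_b=(1-b)K_{(p)}$, the vector $y$ solves the same equation up to $o(1)$. Therefore
$$\langle z,\Sigma z\rangle=\|y\|^2+o(1)=\frac{R(K_b)}{(1-b)^2f_j(x)}+o(1).$$
Together with (17), this proves the variance formula.

With probability tending to one, $nh\operatorname{Var}(\hat m_j(x)\mid\boldsymbol X)$ is bounded uniformly in $j$ and $x$. By dominated convergence, the formula can be integrated in $x$ and averaged over $j$.

*Bias.* By (14), the conditional bias modulo constants is $e=\hat P^{-1}\hat\beta$, where $\hat\beta_j=\hat A_jE_j^*E_jm_j-m_j$ is the conditional bias of the univariate smoother. Let $\beta^\circ=A\iota^*\iota m-m$ be its population version.

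Both are obtained by smoothing the remainder of the Taylor polynomial of degree $p$ about $x$. On the kernel window, this remainder and $h$ times its derivative in $x$ are $O(h^{p+1})$. The kernel averages of the remainder, and $h$ times their derivatives, thus have means $O(h^{p+1})$ and variances $O\{h^{2p+2}/(nh)\}$. Put $\tau=D^{1/2}h^{p+1}$. Using (A.1) below, we obtain
$$\|\beta^\circ\|=O(\tau),\qquad\|\hat\beta-\beta^\circ\|=o_p(\tau)$$
in $\mathcal H$.

Equicontinuity gives $\iota\beta^\circ=h^{p+1}\beta+o(\tau)$, because the boundary region has length $2h$. It also gives $(I-S)\beta=o(D^{1/2})$. By Lemma 3.2(ii),
$$\iota M\beta^\circ=h^{p+1}(1-b)^{-1}\Gamma^{-1}\beta+o(\tau).$$
By (6) and (15), $(P^{\mathrm f})^{-1}(\beta^\circ\otimes I)=(I+T_1)^{-1}(M\beta^\circ\otimes I)+o(\tau)$. Apply Lemma 3.4, and then (16) with $Z=\iota^*\iota$ and $z=M\beta^\circ/\tau$. This shows that $\|\iota e\|^2$ equals the stated bias term up to $o_p(\tau^2)$.

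Finally, sample centering subtracts $\langle\bar\varphi_j,e_j\rangle+n^{-1}\sum_im_j(X_{ij})$ from $e_j$. The sum of squares of these constants is $o_p(\tau^2)+O_p(D/n)$, which is negligible. □

## APPENDIX A

**Proofs of lemmas.**

**PROOF OF LEMMA 3.1.** Put $K_{s,h}(v)=h^{-1}(v/h)^sK(v/h)$. Let $\hat N_j(x)$ be the matrix with entries $n^{-1}\sum_iK_{s+t,h}(X_{ij}-x)$, $0\le s,t\le p$, and let $N_j(x)$ be its mean. The matrices $N_j$, $N_j^{-1}$ and $hN_j'$ are uniformly bounded.

Each entry of $\hat N_j-N_j$ and of $h(\hat N_j-N_j)'$ is the integral of a function $h^{-1}\chi((\cdot-x)/h)$ against the centered empirical measure, where $\chi$ has bounded variation and support in $[-1,1]$. It is therefore at most $C/h$ times the largest discrepancy over intervals of length at most $2h$. By Bernstein's inequality and a union bound over a grid, this is $O_p\{(\log n/(nh))^{1/2}\}$ uniformly in $j$ and $x$. Let $(\hat\psi_{js})$ and $(\psi_{js})$ be the first rows of $\hat N_j^{-1}$ and $N_j^{-1}$. Then
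$$\|\psi_{js}\|_\infty+h\|\psi_{js}'\|_\infty\le C,\qquad\max_{j,s}\big\{\|\hat\psi_{js}-\psi_{js}\|_\infty+h\|\hat\psi_{js}'-\psi_{js}'\|_\infty\big\}=o_p(1). \tag{A.1}$$

For $u\in\mathcal H_j$, let $Q_{js}u(x)$ be the inner product in $\mathcal H_j$ of the class of $K_{s,h}(\cdot-x)$ with $u$:
$$Q_{js}u(x)=\int_0^1 K_{s,h}(y-x)u(y)f_j(y)\,dy+h^2\int_0^1 K_{s,h}'(y-x)u'(y)\,dy .$$
The measure $K_{s,h}''$ has total variation $O(h^{-2})$. Young's inequality gives $\|Q_{js}u\|_2+h\|(Q_{js}u)'\|_2\le C\|u\|$. Modulo constants, define
$$\hat A_j=(1-n^{-1})\sum_s\hat\psi_{js}Q_{js},\qquad A_j=\sum_s\psi_{js}Q_{js}.$$
The norm bounds follow from (A.1). The fit to $y$ differs by a constant from the fit to $\Pi y$, which is
$$\sum_s\hat\psi_{js}(x)\,n^{-1}\sum_iK_{s,h}(X_{ij}-x)(\Pi y)_i=(n-1)^{-1/2}\hat A_jE_j^*\Pi y\,(x).$$
Finally, $A_j\iota^*v(x)=\int k_j(x,y)v(y)f_j(y)\,dy$ with $k_j(x,y)=\sum_s\psi_{js}(x)K_{s,h}(y-x)$. This is the population smoother. □

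**PROOF OF LEMMA 3.2.** The first assertion is the classical argument for Gauss–Seidel iteration. For a unit vector $u$, put $z=\langle u,Lu\rangle$. Then $|z|\le C$ and $|1+z|^2-|z|^2=\langle u,\Gamma u\rangle\ge\delta$. Hence $|1+z+w\bar z|\ge\delta/(1+2C)$ for $|w|\le1$. The numerical range of $I+L+wU$ is thus bounded away from zero.

(i) Let $S_h$ be the smoother on $L^2[0,1]$ for the uniform design. By equicontinuity of the $f_j$, its kernel differs from $k_j(x,y)f_j(y)$ by $o(h^{-1})1\{|x-y|\le h\}$, uniformly in $j$. The operators differ by $o(1)$ in norm and by $o(h^{-1/2})$ in Hilbert–Schmidt norm.

Choose Lipschitz functions with $\chi_0+\chi_1=1$, supported in $[0,2/3]$ and $[1/3,1]$. On $\chi_iu$, the operator $S_h$ acts as a rescaled, and possibly reflected, copy of $S_+$. It commutes with multiplication by $\chi_i$ up to $O(h)$. By (S1),
$$\|\chi_iu\|\le C\|(I-bS_h)\chi_iu\|\le C'\|(I-bS_h)u\|+C'h\|u\| .$$
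So $I-bS_h$ is bounded below. Since $S_h$ is compact, $I-bS_h$ has a bounded inverse. This passes to the smoother for $f_j$ by perturbation, and then to $S_j$ because constants are reproduced.

For the other inequality, test $I-bS_1$ on $h^{-1/2}u(\cdot/h)$, where $u\in L^2(0,\infty)$ has compact support. Centering has an effect of order $h^{1/2}$. In the limit,
$$\|u\|\le\limsup_n\|(I-bS)^{-1}\|\;\|(I-bS_+)u\| .$$

(ii) By the definition of $g$,
$$\mathcal D^{-1}\{I+S(g\circ\Gamma)\}\mathcal D=(I-bS)(I+L+wU)-(I-S)(L+wU).$$
The smoother $S_j$ is local and reproduces constants, so $\|(I-S_j)\Gamma_{jk}\|\le Ca_{jk}\varpi(h)$ for $j\neq k$. The last term is $o(1)$ by the Schur test.

(iii) The bound on $M$ follows from (i), (ii), (S3) and (9). Similarly, $M_0=(I-bA\iota^*\iota)^{-1}$ is $O(1)$.

For $j\ne k$, the Hilbert–Schmidt norm of $\Gamma_{jk}$ is at most $a_{jk}$. That of each block of $\iota$ is $O(h^{-1/2})$. So the trace norm of $\Sigma_{jk}$ is $O(a_{jk}h^{-1/2})$. For any $Z=O(1)$, the off-diagonal part of $nh\,\Phi[Z]$ is therefore $O(h^{1/2})$.

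For operators that are $O(1)$, write $Z\simeq Z'$ if all block rows and block columns of $Z-Z'$ have Hilbert–Schmidt norm $O(1)$. If two operators are equivalent in this sense to block diagonal ones, their product is equivalent to the product of the latter. The operator $y\circ\Sigma$ is equivalent to its block diagonal, and the two resolvent identities give $M\simeq M_0$. Since $\|\Sigma_{jj}\|_{\mathrm{HS}}=O(h^{-1/2})$, equivalent operators give the same diagonal of $nh\,\Phi$ up to $O(h^{1/2})$.

Now $\iota M_0A\iota^*=(I-bS)^{-1}S$. It remains to prove that, uniformly in $j$,
$$h\operatorname{tr}\{(I-bS_j)^{-1}S_j\}\to F(b),\qquad h\|(I-bS_j)^{-1}S_j\|_{\mathrm{HS}}^2\to V(b).$$
Identify $L^2(f_j)$ with $L^2[0,1]$ through multiplication by $f_j^{1/2}$. Let $S^\circ$ be circular convolution with $h^{-1}K_{(p)}(\cdot/h)$. Its eigenvalues are $\lambda(2\pi kh)$, $k\in\mathbb Z$. The boundary and the centering each contribute $O(1)$ in Hilbert–Schmidt norm, so $\|S_j-S^\circ\|_{\mathrm{HS}}=o(h^{-1/2})$. The resolvent identity gives the same bound for $(I-bS_j)^{-1}S_j-(I-bS^\circ)^{-1}S^\circ$. The second limit is then a limit of Riemann sums.

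For the first limit, write $(I-bS_j)^{-1}S_j=S_j+bS_j(I-bS_j)^{-1}S_j$. The last term is a product of two Hilbert–Schmidt operators and is handled in the same way. Finally,
$$h\operatorname{tr}S_j=h\int k_j(x,x)f_j(x)\,dx-h\to K_{(p)}(0)=\int\lambda\,d\nu .\qquad\square$$

**PROOF OF LEMMA 3.3.** Write $\Phi=\Phi[MA]$. We first show that, uniformly over the entries,
$$g+B\Phi g=B+o(1),\qquad g+g\Phi B=B+o(1). \tag{A.2}$$
By Lemma 3.2(iii), we may replace $\Phi$ by $\gamma F(b)I/D$. If $\gamma=0$, then $g=B$ and we are done. Otherwise $D\to\infty$, and sums may be replaced by integrals.

Let $g(s,t)$ equal $(1-b)e^{-c(s-t)}$ for $s>t$, and $w$ times this expression for $s<t$. The limiting kernel of $B\Phi g$ is
$$\Xi(s,t)=\gamma F(b)\Big\{\int_0^sg(u,t)\,du+\zeta\int_s^1g(u,t)\,du\Big\}.$$
For $s\ne t$, we have $\partial_s\Xi=cg=-\partial_sg$. Equation (1) says that $\Xi(t,t)=b$. So $g+\Xi$ equals $(1-b)+b=1$ for $s>t$, and $(1-b)w+b=\zeta$ for $s<t$. On the diagonal, $g_{jj}+b=0$. This proves the first relation in (A.2). The second follows by reflection in the antidiagonal, since $B$ and $g$ are Toeplitz.

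Put $\Lambda=M^{-1}+A\boldsymbol rB\boldsymbol r^*$ and $T_0=A\boldsymbol\ell^*g\boldsymbol r^*M$. By (4), (5) and (A.2),
$$\begin{aligned}\Lambda T_1&=A\boldsymbol r(g+B\Phi g)\boldsymbol\ell=A\boldsymbol rB\boldsymbol\ell+o(1),\\ T_0\Lambda&=A\boldsymbol\ell^*(g+g\Phi B)\boldsymbol r^*=A\boldsymbol\ell^*B\boldsymbol r^*+o(1),\\ T_0\Lambda T_1&=A\boldsymbol\ell^*g\Phi B\boldsymbol\ell+o(1)=A\{(B-g)\circ\Sigma\}+o(1).\end{aligned}$$
Adding these three terms to $\Lambda$ gives
$$(I+T_0)\Lambda(I+T_1)=P^{\mathrm f}(\zeta)+o(1). \tag{A.3}$$
The same relations show that the product of $\Lambda$ and $M-MA\boldsymbol rg\boldsymbol r^*M$, in either order, is $I+o(1)$.

We turn to the powers of $T_1$. By (4),
$$\Psi(Z):=T_1^*ZT_1=\big(g^*\Phi[(MA)^*Z\,MA]\,g\big)\circ\Sigma,\qquad\|T_1^k\|^2=\|\Psi^k(I)\| .$$
In particular, $\Psi(I)=y\circ\Sigma$ for a positive semidefinite $y$ with bounded entries. For any positive semidefinite $y$, Lemma 3.2(iii) gives $\Psi(y\circ\Sigma)=y'\circ\Sigma$, where $y'$ is positive semidefinite and
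$$y'_{kk}=\frac{\gamma V(b)}D\sum_j|g_{jk}|^2y_{jj}+o(|y|_\infty).$$
Suppose $\zeta\ne0$, and put $\theta_j=|\zeta|^{2j/D}$. Taking Riemann sums in $u=(j-k)/D$ modulo 1, we find
$$\frac{\gamma V(b)}D\sum_j|g_{jk}|^2\theta_j=\kappa\theta_k+o(1), \tag{A.4}$$
uniformly in $k$. The largest entry of a positive semidefinite matrix lies on its diagonal. Hence each application of $\Psi$ multiplies $\max_jy_{jj}/\theta_j$ by at most $\kappa+o(1)$. This proves geometric decay.

If $\zeta=0$, use $\theta_j=\eta^{2j/D}$. The factor is then at most $\gamma V(0)\int_0^1\eta^{2u}du+o(1)$, which is less than one for small $\eta$. The argument for $T_2$ uses the rows of $g$ and the weights $1/\theta_j$.

It follows that $I+T_1$ and $I+T_2$ have bounded inverses. By (9), so does $I+T_0^*$. Now (6) follows from (A.3).

Finally, $I\ge(\max_j\theta_j)^{-1}\operatorname{diag}(\theta_j)\circ\Sigma$. Positivity of $\Psi$ and (A.4) give
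$$\langle u,\Psi^k(I)u\rangle\ge\frac{\theta_1}{\max_j\theta_j}\{\kappa^k+o(1)\}\langle u,\Sigma_{11}u\rangle .$$
For a linear $u$ of norm one, $\langle u,\Sigma_{11}u\rangle\to1$. This proves (7). □

## APPENDIX B

**Results from random matrix theory.** The following statement combines Theorem 2.2 of Bandeira, Cipolloni, Schröder and van Handel (2024) with the spectrum universality theorem of Brailovskaya and van Handel (2024). The latter is restated as Theorem 2.4 in the former paper.

**THEOREM B.1.** *Let $H=H_0+\sum_iH_i$ be an $N\times N$ matrix with self-adjoint summands. Suppose that $H_0$ is deterministic and that the other $H_i$ are independent, have mean zero and satisfy $\|H_i\|\le R$. Put $\varsigma^2=\|\mathbb E(H-H_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. For $t\ge0$, with probability at least $1-(N+1)e^{-t}$, the Hausdorff distance between the spectra of $H$ and of its free model $H^{\mathrm f}$ is at most*
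$$C\{(v\varsigma)^{1/2}(\log N)^{3/4}+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\},$$
*where $C$ is a universal constant.*

**PROOF OF LEMMA 3.4.** Call a quantity *moderate* if it is bounded by a fixed power of $\log n$. Call it *negligible* if it is eventually smaller than every negative power of $\log n$.

Decompose $\{(j,k):k<j\}$ into products of sibling dyadic intervals, and do the same for $\{k>j\}$. Each index occurs in $O(\log n)$ of these products. This gives $B_{jk}=\langle u_j,v_k\rangle$ for vectors of moderate norm. Define
$$\mathcal Uz=\sum_ju_j\otimes E_jz_j,\qquad\mathcal Vz=\sum_jv_j\otimes E_jz_j .$$
Then $B\circ E^*E=\mathcal U^*\mathcal V$.

Consider a self-adjoint block operator $H$ with boundedly many blocks and a deterministic part of moderate norm. Suppose its random blocks are $E$, $\mathcal U$, $\mathcal V$ or their adjoints, multiplied by bounded deterministic operators. We claim that, with probability at least $1-n^{-10}$,
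$$\text{the spectra of $H$ and $H^{\mathrm f}$ are at negligible Hausdorff distance.} \tag{B.1}$$

The random part of $H$ is a sum of independent centered terms, one for each observation and each group of covariates. Up to moderate factors, the parameters in Theorem B.1 satisfy
$$R^2\le\frac d{nh},\qquad\varsigma^2\le\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{n-1}=O(1),\qquad v^2\le\frac{\|\Sigma\|}{n-1}.$$
The first bound uses $\|\varphi_j(x)\|^2\le C/h$, and the second uses (4). The third holds because the vectors $(\varphi_j(X_{ij}))_j$ are independent over $i$, with covariance $\Sigma$.

To reduce to matrices, project each $\mathcal H_j$ onto the first $n^{30}$ eigenvectors of $\Sigma_{jj}$ before applying $E_j$. Comparison with the cosine basis shows that the $k$th eigenvalue is at most $C/(hk)^2$. By Markov's inequality, the projection changes $H$ by at most $1/n$, except with probability $O(n^{-20})$. By (4), it changes $H^{\mathrm f}$ by at most $1/n$.

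Next round the spectrum of the deterministic part to multiples of $1/n$. Its spectral projections, applied to the subspace that carries the random part, generate a reducing subspace of dimension polynomial in $n$. On the orthogonal complement, $H$ and $H^{\mathrm f}$ have the same spectrum. Theorem B.1 with $t=C\log n$, together with Assumption 3, now proves (B.1).

Applying (B.1) to self-adjoint dilations shows that $\|E\|\le\|E^{\mathrm f}\|+o(1)\le C$, and that $\|\mathcal U\|$ and $\|\mathcal V\|$ are moderate. Now let
$$\mathcal T=\begin{bmatrix}I&A\mathcal U^*&-AE^*\\-\mathcal V&I&0\\0&0&I\end{bmatrix}.$$
This operator has a moderate inverse exactly when $P$ does. The first block row of that inverse is $(P^{-1},\,-P^{-1}A\mathcal U^*,\,P^{-1}AE^*)$. The same holds in the free model. Apply (B.1) to the dilation
$$H=\begin{bmatrix}0&\mathcal T\\\mathcal T^*&0\end{bmatrix}.$$
It shows that if one of $\mathcal T$ and $\mathcal T^{\mathrm f}$ has a moderate inverse, then so does the other.

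Each operator in (ii) has the form $W=Z_1\mathcal T^{-1}Z_2$, after padding $Z_1$ and $Z_2$ with zero blocks. Put $Z=\operatorname{diag}(Z_2,Z_1^*)$. Then $\breve W=Z^*H^{-1}Z$ is a dilation of $W^*$, and the largest point of its spectrum is $\|W\|$. For $t>0$, let $H_t=H-ZZ^*/t$. The Woodbury identities
$$H_t^{-1}=H^{-1}+H^{-1}Z(t-\breve W)^{-1}Z^*H^{-1},\qquad(t-\breve W)^{-1}=t^{-1}+t^{-2}Z^*H_t^{-1}Z$$
hold in both models.

Apply (B.1) to $H_t$ for all multiples $t$ of $1/n$ in $[1/\log n,\,n]$. Suppose that $\|W\|>\|W^{\mathrm f}\|+2/\log n$, and take such a $t$ within $1/n$ of $\|W\|$. Then $(t-\breve W^{\mathrm f})^{-1}$ is moderate. Hence so are $(H_t^{\mathrm f})^{-1}$, $H_t^{-1}$ and $(t-\breve W)^{-1}$, in turn. But the last of these has norm at least $n$, a contradiction. Interchanging the two models completes the proof of (ii).

Finally, $\mathcal U^*\mathcal V$ is the upper right block of the inverse of
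$$\begin{bmatrix}I&-\mathcal U^*&0\\0&I&-\mathcal V\\0&0&I\end{bmatrix}.$$
The same argument compares its norm with the norm of its free model, which is bounded by (5). This proves (i). □
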